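# Asymptotic Distributions of Pooled-Violator Estimators without the Cauchy Mean Value Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The pool-adjacent-violators algorithm can be run with any statistic in place of the mean. For trimmed means and the Hodges–Lehmann estimator, which lack the Cauchy mean value property, the fit depends on the order in which violators are pooled. We ask whether this dependence survives in the limit. A general theorem gives four conditions under which all orders of pooling are asymptotically equivalent at a fixed interior point, even orders chosen after seeing the data. The common limit is the slope of the greatest convex minorant of a Wiener process with drift.

The conditions are verified for trimmed means, smoothly weighted order statistics, expected shortfall (with finite variance) and the Hodges–Lehmann estimator. The setting is equally spaced monotone regression, with power-law growth at the point. The errors are i.i.d., with finite Fisher information and a density positive inside its interval of support. One condition concerns the statistic in very small samples, and an example shows that it cannot be omitted.

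*AMS Subject Classifications:* 62G08, 62G20, 62G35, 60F17.

*Key Words:* Isotonic estimation, pool-adjacent-violators algorithm, trimmed mean, random walk.

## Significance and Explanation

An increasing curve is commonly fitted by merging neighbouring groups of observations whose averages are out of order. An obvious protection against outliers is to use trimmed averages. The answer then depends on which groups are merged first, and on specially arranged data the disagreement persists however long the series is. This paper shows that in a standard model with independent errors the disagreement at a given point becomes negligible compared with the sampling error.

## 1. Introduction

Let $T$ be a real, measurable, symmetric function of finite samples. Given $X_{n1},\dots,X_{nn}$, write $T(u,v]$ for its value on the *block* of observations with indices $u+1,\dots,v$. A *run* of the pooling algorithm starts from blocks of size one. At each step it may merge a block $A$ with its right neighbour $B$, provided $T(A)\ge T(B)$. It may stop once the block values are nondecreasing. The fit at an index is the value of $T$ on the final block containing that index.

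For the mean, every run gives the isotonized mean of Ayer et al. (1955), whose limit distribution is due to Brunk (1970) and Wright (1981). The theory of such algorithms rests on the *Cauchy mean value property*: $T(A\cup B)$ lies between $T(A)$ and $T(B)$. See Robertson and Wright (1980) and Jordan, Mühlemann and Ziegel (2019).

Leurgans (1979) proposed isotonic estimators based on linear combinations of order statistics, for which this property is exceptional (Leurgans 1981). Her estimators are slopes of convex minorants of a process rebuilt at each point of interest, and they need not be monotone. We ask what happens if one simply pools with these statistics.

Consider the midmean, which discards $\lfloor k/4\rfloor$ observations from each end of an ordered sample of size $k$. Let the data be $3q$ copies of $3/4$, followed by $q$ copies of the triple $(1,1,0)$. Pool the constant stretch, and pool each triple to a block of value $2/3$. There are now two ways to continue.

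* The first block absorbs the triples one at a time. Its value never drops below $3/4$, and as $q\to\infty$ the fit tends to the constant $19/24$.
* The triples are pooled with each other. The fit has two levels, tending to $3/4$ and $5/6$.

Thus no deterministic approximation argument can settle the question. Nor is it enough that $T$ be nearly a mean in large samples. A block of size $m$ is built by $m-1$ mergers, each of which can introduce an error of order one on the scale of sums. The fluctuations that determine the limit law are only of order $\sqrt m$.

Section 2 states a theorem that covers all runs at once. Section 3 applies it, Section 4 proves it, and Section 5 relates it to other work.

## 2. The General Theorem

The observations are independent, with values in an arbitrary measurable space. Fix $0<s<1$ and put $j_n=\lceil ns\rceil$. Let $m=m_n$ be integers with $m\to\infty$ and $m/n\to0$. Let $\mathcal E_n$ be the finite set consisting of:

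1. the fits at $j_n$ from all possible runs;
2. the values $\max_{u<j_n}\min_{v\ge j_n}T(u,v]$ and $\min_{v\ge j_n}\max_{u<j_n}T(u,v]$;
3. Leurgans' *anchored slope*, the left slope at $j_n$ of the greatest convex minorant of the points $(j_n,0)$, $(v,(v-j_n)T(j_n,v])$ for $v>j_n$, and $(u,(u-j_n)T(u,j_n])$ for $u<j_n$.

Write $e_n^-=\min\mathcal E_n$ and $e_n^+=\max\mathcal E_n$.

The first two conditions concern $T_k=T(X_1,\dots,X_k)$, where the $X_i$ are i.i.d. from a law $F$, to be thought of as the law at $s$.

**Condition 1 (Linear Approximation).** We have
$$kT_k=k\theta+\sum_{i\le k}\psi(X_i)+R_k,$$
where $E\psi(X_1)=0$, $0<\sigma^2=E\psi(X_1)^2<\infty$, and $P(|R_k|>k^\beta)=O(k^{-4})$ for some $0<\beta<1/2$.

**Condition 2 (Persistence).** For some $\gamma,c_0>0$ and all large $k$, both
$$P\Big(\min_{i\le k}T_i>\theta+\frac{\gamma}{\sqrt k}\Big)\qquad\text{and}\qquad P\Big(\max_{i\le k}T_i<\theta-\frac{\gamma}{\sqrt k}\Big)$$
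are at least $c_0/\sqrt k$.

The other two conditions concern the array. Let $Z_n$ be the linearly interpolated process with $Z_n(0)=0$ and increment $m^{-1/2}\psi(X_{n,j_n+i})$ over $((i-1)/m,i/m]$. Let $W$ be a two-sided standard Wiener process.

**Condition 3 (Local Behaviour).** For each $C$, the law of $(X_{n,j_n+i})_{|i|\le Cm}$ is contiguous to that of an i.i.d. sample from $F$, and $Z_n$ converges weakly to $\sigma W+D$ on $[-C,C]$. Here $D$ is a convex function with $D(t)/|t|\to\infty$ as $|t|\to\infty$.

**Condition 4 (Long Blocks).** For all $c,x>0$, the following probabilities tend to zero in the sense of $\lim_{C\to\infty}\limsup_{n\to\infty}$:
$$P\big(T(u,v]\ge\theta-x/\sqrt m\ \text{ for some }u<j_n-Cm,\ |v-j_n|\le cm\big),$$
$$P\big(T(u,v]\le\theta+x/\sqrt m\ \text{ for some }|u-j_n|\le cm,\ v>j_n+Cm\big).$$

**Theorem 2.1.** *Under Conditions 1–4,*
$$\sqrt m\,(e_n^+-e_n^-)\xrightarrow{P}0\qquad\text{and}\qquad \sqrt m\,(e_n^\pm-\theta)\xrightarrow{d}\xi,$$
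*where $\xi$ is the left slope at zero of the greatest convex minorant of $\sigma W+D$.*

Condition 2 is easy to check for monotone statistics.

**Proposition 2.2.** *Suppose the observations are real, $T$ is nondecreasing in each of them, and Condition 1 holds. If $P(T_i>\theta)>0$ and $P(T_i<\theta)>0$ for every $i$, then Condition 2 holds.*

## 3. Applications of the Theorem

Call $T$ a *location statistic* if it is nondecreasing in each argument, is translation equivariant, and has $T(0,\dots,0)=0$. For $0<p<1$, let $X^{(p)}$ be the slope at zero of the greatest convex minorant of $W(t)+|t|^{(1+p)/(2p)}$, as in Leurgans (1979).

**Corollary 3.1.** *Let $X_{ni}=\mu(i/n)+\varepsilon_i$, and assume the following.*

1. *The $\varepsilon_i$ are i.i.d., with an absolutely continuous density $f$ of finite Fisher information.*
2. *$T$ is a location statistic satisfying Condition 1 for the errors, with $\theta=0$.*
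3. *$\mu$ is nondecreasing on $[0,1]$, and $\mu(t)-\mu(s)\sim\kappa\operatorname{sgn}(t-s)|t-s|^\alpha$ as $t\to s$, where $\kappa,\alpha>0$.*

*Then $e_n^+-e_n^-=o_P(n^{-\alpha/(2\alpha+1)})$, and*
$$n^{\alpha/(2\alpha+1)}\Big[\frac{\alpha+1}{\kappa\sigma^{2\alpha}}\Big]^{1/(2\alpha+1)}\big(e_n^\pm-\mu(s)\big)\xrightarrow{d}X^{(1/(2\alpha+1))}.$$

When $\mu'(s)>0$, this says that $n^{1/3}$ times the error of any run converges in law to $(4\sigma^2\mu'(s))^{1/3}$ times a Chernoff variable.

*Proof.* Take $\mu(s)=0$ and $m=\lfloor n^{2\alpha/(2\alpha+1)}\rfloor$.

*Condition 2.* A location statistic lies between the smallest and largest observations. Condition 1 gives $P(T_k>0)\to1/2$, so $P(\varepsilon_1>0)>0$. Hence $P(T_i>0)\ge P(\varepsilon_1>0)^i>0$. The other sign is the same, and Proposition 2.2 applies.

*Condition 3.* Uniformly for $|i|\le Cm$,
$$\sqrt m\,\mu((j_n+i)/n)-\kappa\operatorname{sgn}(i)|i/m|^\alpha\to0.$$
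With finite Fisher information, shifts that tend uniformly to zero and have bounded sum of squares are contiguous to no shift (Hájek and Šidák 1967, Chapter VI). Contiguity gives tightness of $Z_n$. Le Cam's third lemma identifies the limit as
$$\sigma W(t)+\nu\kappa|t|^{\alpha+1}/(\alpha+1),\qquad \nu=-\textstyle\int\psi f'.$$
Under a common shift $k^{-1/2}$, the same lemma says that the limit law of $\sqrt k\,T_k$ has mean $\nu$. Equivariance says that it has mean one. So $\nu=1$.

*Condition 4.* By symmetry we treat only the first probability. Put $\theta'=-(x+1)/\sqrt m$. Choose $c'>c$ such that, for large $n$, $\mu(i/n)\le\theta'$ whenever $i\le j_n-c'm$. Raise those observations to $\theta'+\varepsilon_i$, which can only increase $T$. Up to index $j_n+cm$, the modified sequence is contiguous to $(\theta'+\varepsilon_i)$, since the two differ by $O(m^{-1/2})$ in $O(m)$ places.

It therefore suffices to prove the following for the errors alone and for every sequence $C_n\to\infty$:
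$$\sqrt m\,\max\{|T(u,v]|:\ u<j_n-C_nm,\ |v-j_n|\le cm\}\xrightarrow{P}0 .$$
For the linear term, split the sum at $j_n$ and apply the Hájek–Rényi and Kolmogorov inequalities. Outside an event of probability $O(m\sum_{k\ge m}k^{-4})$, the remainders contribute at most $m^{\beta-1/2}$.

Theorem 2.1 and Brownian scaling finish the proof. ∎

In Examples 1 and 2, assume also that $f$ is positive on $\{0<F<1\}$, where $F$ is the error distribution function. Only Condition 1 needs checking.

### Example 1: Linear combinations of order statistics

Let $T_k=\sum_jw_{kj}X_{(j)}$, with nonnegative weights summing to one. Let $J\ge0$ have bounded variation and integral one, and be constant on $[0,a]$ and on $[1-a,1]$ for some $a>0$. Put
$$d_{kj}=w_{kj}-\int_{(j-1)/k}^{j/k}J .$$
Assume that $\sum_j|d_{kj}|=O(1/k)$, and that for large $k$ we have $d_{kj}=0$ unless $a/2\le j/k\le1-a/2$. If $J$ is nonzero near an endpoint, assume $E\varepsilon_1^2<\infty$. Centre the errors so that $\int JF^{-1}=0$.

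This covers ordinary trimmed means and empirical expected shortfall. It also covers the smooth trimming weights $J(j/(k+1))$ of Leurgans (1979), normalized to sum to one. Any weights may be used for the finitely many $k$ at which these all vanish.

Let $G(u)=\int_0^uJ$, let $F_k$ be the empirical distribution function, and let $\Delta=\sup|F_k-F|$. Set
$$\psi(z)=-\int J(F(y))\big(1\{z\le y\}-F(y)\big)\,dy .$$
This function is Lipschitz and is nonconstant on the support. It is bounded if $J$ vanishes near both endpoints. We have
$$\frac{R_k}{k}=\sum_jd_{kj}X_{(j)}-\int\big[G(F_k)-G(F)-J(F)(F_k-F)\big]\,dy .$$

Suppose $\Delta<a/4$ and $k$ is large. The order statistics in the sum then lie in a fixed compact set. The integrand vanishes unless $a/2\le F(y)\le1-a/2$, where $f$ is bounded below. There it is at most $\Delta$ times the oscillation of $J$ on $[F(y)-\Delta,F(y)+\Delta]$. Substituting $u=F(y)$ gives $|R_k|\le\text{const}\cdot(1+k\Delta^2)$. The Dvoretzky–Kiefer–Wolfowitz inequality now gives Condition 1 with $\beta=1/4$.

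### Example 2: The Hodges–Lehmann estimator

Let $T_k$ be the median of the averages $(X_i+X_j)/2$, $i\le j$. Its value on $(0,1,1)$ is $3/4$, and its value on two copies of that sample is $1/2$. So the Cauchy mean value property fails.

Let $H$ be the distribution function of $(\varepsilon_1+\varepsilon_2)/2$, and centre the errors so that $H(0)=1/2$. Then $H'(0)>0$. Finite Fisher information implies that $f$ is bounded and $f'$ is integrable, so $H'$ is Lipschitz. Put $\psi(z)=(1-2F(-z))/H'(0)$, and let $\bar\psi$ be its sample mean.

Hoeffding's decomposition of the empirical distribution function of the averages reads
$$H_k(y)=H(y)+\frac2k\sum_i\big[F(2y-\varepsilon_i)-H(y)\big]+Q_k(y).$$
Here $EQ_k(y)^{2l}=O(k^{-2l})$ for every $l$, uniformly in $y$ (Serfling 1980, Chapter 5).

Restrict $y$ to multiples of $1/k$ with $|y|\le k^{-2/5}$. Apply Markov's inequality to $Q_k(y)$. Apply Hoeffding's inequality to $\bar\psi$, and to the difference between the linear terms at $y$ and at $0$, whose summands are $O(k^{-2/5})$. Outside an event of probability $O(k^{-4})$, we obtain $|\bar\psi|\le k^{-2/5}/2$ and, at all these $y$,
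$$H_k(y)=\tfrac12+H'(0)(y-\bar\psi)+O(k^{-4/5}).$$
Since $H_k$ is monotone, $T_k=\bar\psi+O(k^{-4/5})$. This gives Condition 1 with $\beta=1/4$.

For symmetric $f$ we have $\sigma^2=1/(12(\int f^2)^2)$. The normalization in Corollary 3.1 involves $\sigma$ and $n$ only through $\sigma^2/n$, so the efficiency results of Hodges and Lehmann (1956) carry over. For symmetric errors with finite variance, every run has asymptotic efficiency at least $0.864$ relative to the isotonized mean, measured in sample size. At the normal the efficiency is $3/\pi$. No tuning constant or scale estimate is needed.

### Example 3: Condition 2 cannot be omitted

Let $T_k$ be the mean for $k\ge2$, and let $T_1(z)=z-10$. Take $\mu(t)=t$ and $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Conditions 1, 3 and 4 hold as before.

Always pool the leftmost violating pair. The first merger occurs at an index that is bounded in probability. From then on the merged block has value at least $-1$, while every singleton has value at most $-8$. The block therefore absorbs everything to its right. The fit at $s$ tends to $1/2$ for every $0<s<1$, although $R_k=0$ for all $k\ge2$.

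## 4. Proof of Theorem 2.1

Normalize so that $\theta=0$ and $\sigma=1$. Decreasing $\gamma$ if necessary, assume $\gamma\le1$. Represent the index $j_n+mt$ by the time $t\in m^{-1}\mathbb Z$. Endpoints of blocks always lie on this grid. Fix $x\in\mathbb R$ and define
$$V(t)=Z_n(t)-xt,\qquad U(u,v]=\sqrt m\,T(j_n+mu,\,j_n+mv]-x .$$

Call a block *poolable* if it is a singleton, or is the union of adjacent poolable blocks $A,B$, with $A$ on the left and $T(A)\ge T(B)$. Every block formed in any run is poolable. A *chain* is a sequence of adjacent poolable blocks $(t_0,t_1],\dots,(t_{q-1},t_q]$. It is *low* if $U\le0$ on each block.

Step 1 treats single blocks. Step 2 shows that $V$ cannot rise appreciably along a low chain. Step 3 deduces that every run crosses the level $U=0$ near the minimizer of $V$. Step 4 concludes.

### Step 1. Single blocks

For i.i.d. observations and fixed $C,\delta>0$, taking the maximum over blocks in $[-C,C]$,
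$$\max_{v-u\ge\delta}\big|(v-u)U(u,v]-V(v)+V(u)\big|\xrightarrow{P}0. \tag{1}$$
Indeed, each term is $m^{-1/2}$ times a remainder. There are $O(m^2)$ remainders, and each exceeds $(2Cm)^\beta$ with probability $O(m^{-4})$.

On shorter blocks, the increment of $V$ is controlled by its modulus of continuity. So for fixed $\Lambda,\eta>0$, with probability tending to one, every block in $[-C,C]$ satisfies, for all $0\le b\le\Lambda$,
$$\begin{aligned}U(u,v]\le b&\ \Longrightarrow\ V(v)-V(u)\le b(v-u)+\eta,\\ U(u,v]\ge b&\ \Longrightarrow\ V(v)-V(u)\ge b(v-u)-\eta .\end{aligned}\tag{2}$$

### Step 2. Low chains do not climb

In this step the observations form an infinite i.i.d. sequence from $F$, starting at time zero.

**Lemma 4.1.** *Under Conditions 1 and 2, for each $\delta>0$, the probability that $[0,1]$ contains a low chain with $V(t_q)-V(t_0)\ge\delta$ tends to zero.*

The idea is as follows. By (2), a climbing chain must visit each of about $\delta/h$ bands of height $h$. The walk $V$ can pass a band in a way that no chain can follow. This has probability of order $h$ at each of about $\log(1/h)$ scales, so at some band it happens.

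*Proof.* Let $N$ be a large integer, held fixed as $m\to\infty$. Put
$$\mathcal R=\{2^{-N-1},\dots,2^{-2N}\},\qquad h=2^{-3N},\qquad \eta=\frac{\gamma h}{20},\qquad b_r=\frac{\gamma}{4r}\quad(r\in\mathcal R).$$
We use (2) with this $\eta$ and with $\Lambda=2^{2N}$. The constants $K,K_1,c_1,c_2$ below do not depend on $N$. Take $N$ so large that $h\le\delta/32$, and that $|x|\le b_r/2$ and $Kr\le1$ for all $r\in\mathcal R$.

**(a) Cuts.** Call $j\in(0,t)$ a *$b$-cut* of $(0,t]$ if
$$U(u,j]<b<U(j,v]\qquad\text{for all }0\le u<j<v\le t .$$
No poolable block within $(0,t]$ has such a $j$ in its interior. A minimal one would have to be formed from two blocks meeting at $j$, and these cannot be merged.

Consider $3k$ consecutive observations, where $k=\lceil r^2m\rceil$, and one of the $k$ split points $k+1,\dots,2k$. Within this stretch, require that all blocks ending at the split point have $T<-\gamma/\sqrt{2k}$, and that all blocks starting there have $T>\gamma/\sqrt{2k}$. By Condition 2 and independence, this has probability at least $c_0^2/(2k)$. The events for different split points are disjoint, as the block between two such points shows. Their union therefore has probability at least $c_0^2/2$.

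Now choose $K_1$ large and apply Kolmogorov's inequality. For large $m$, the following event $\mathcal C_r$ has probability at least $c_0^2/4$:

> Over the $3k$ observations, $V$ stays within $K_1r$ of its initial value. There is a time $j$, at distance at least $r^2$ from both ends, such that $U(u,j]<0$ and $U(j,v]>2b_r$ for all $u<j<v$ in the stretch.

Here we used $\gamma/(\sqrt2\,r)-|x|>2b_r$.

**(b) Calm times.** Put $\lambda=96/\gamma$ and fix $K>\max(12\lambda+3,\,K_1+2)$. Call $t$ *calm at scale $r$* if
$$V(t)-V(u)\le Kr+b_r(t-u)\qquad\text{for all }0\le u\le t .$$
We claim that, with probability tending to one as $m\to\infty$ and then $N\to\infty$, every $t\in[0,1]$ is calm at $N/2$ or more scales.

For the Wiener process, define
$$\Gamma_t(r)=\sup_{y\ge0}\frac{W(t)-W(t-y)}{\lambda r+y/(\lambda r)} .$$
Then $P(\Gamma_t(r)>z)=e^{-2z^2}$ for $z\ge0$, so $E\Gamma_t(r)<1$. Two of these ratios, at scales $r$ and $r'$, have covariance at most $\min(r/r',r'/r)$. Thus $\sum_{r\in\mathcal R}\Gamma_t(r)$ is the supremum of a centred Gaussian process with variances at most $3N$, and its mean is less than $N$. The Borell–TIS inequality (Adler and Taylor 2007, Theorem 2.1.1) gives
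$$P\Big(\sum_r\Gamma_t(r)>6N\Big)\le e^{-25N/6}.$$

Since $25/6>5\log2$, with probability tending to one the sum is at most $6N$ at every multiple $t'$ of $2^{-5N}$ in $[0,1]$. At each such $t'$, at least half the scales have $\Gamma_{t'}(r)\le12$. Also with probability tending to one, $W$ varies by at most $2^{-2N}$ on every subinterval of $[0,1]$ of length $2^{-5N}$. Rounding $t$ up to $t'$ gives, at those scales,
$$W(t)-W(u)\le(12\lambda+2)r+b_r(t-u)/2 .$$
Donsker's theorem allows $V(t)$ to be coupled uniformly to $W(t)-xt$, at a further cost of $r$ in the increments. Since $|x|\le b_r/2$, the claim follows.

Let $\Omega$ be the event that (2) holds on $[0,1]$ and every $t\in[0,1]$ is calm at $N/2$ or more scales.

**(c) Reduction to stopping times.** For an integer $L$, consider the $L+1$ times $\lceil lm/L\rceil/m$, $0\le l\le L$. With probability tending to one as $m\to\infty$ and then $L\to\infty$, $V$ varies by at most $\delta/4$ on every subinterval of $[0,1]$ of length $2/L$. On that event, any chain as in the lemma has the following properties for one of these times $s_0$:

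* it starts at or before $s_0$;
* up to time $s_0$, its endpoints have $V\le V(s_0)+\delta/4$;
* its last endpoint has $V\ge V(s_0)+3\delta/4$.

Fix $s_0$. Put $M=\lfloor\delta/(8h)\rfloor$ and define the bands
$$I_i=V(s_0)+\delta/4+[2ih,(2i+1)h],\qquad 1\le i\le M .$$
Call a grid time $t\in(s_0,1]$ *open* if all of the following hold:

* (2) holds for every block in $(0,t]$;
* $t$ is calm at $N/2$ or more scales;
* no $j\in(s_0,t)$ is a $b$-cut of $(0,t]$ for any $b\ge0$.

Openness depends only on the observations up to $t$. Let $\tau_0=s_0$. Let $\tau_i$ be the first open time after $\tau_{i-1}$ at which $V\in I_i$, or $\infty$ if there is none. These are stopping times.

On $\Omega$, every endpoint $t>s_0$ of our chain is open. A cut $j\in(s_0,t)$ cannot be interior to a block of the chain. So it would be the start of one, and that block would have $U>b\ge0$.

By (2), each block of the chain raises $V$ by at most $\eta\le h$. The chain therefore has endpoints in $I_1,\dots,I_M$, in that order, after $s_0$. Consequently $\tau_M<\infty$.

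**(d) Passing a band.** Suppose $\tau=\tau_i<\infty$, with $1\le i<M$. Then $I_{i+1}\subset[V(\tau)+h,V(\tau)+3h]$. For $r\in\mathcal R$, let $E_r$ be the event that the observations after $\tau$ go through four successive stages.

1. The walk first falls to $V(\tau)-Kr$ or below at a time $\tau'$, without having reached $V(\tau)+h$. Moreover $V(\tau')\ge V(\tau)-(K+1)r$.
2. The next $3k$ observations realize $\mathcal C_r$, with split time $j$, and end at time $\tau''$.
3. Over the next $k$ observations, $V(v)-V(\tau'')-b_r(v-\tau'')\ge-\gamma r/8$. At their end $\tau'''$, $V(\tau''')-V(\tau'')\ge(K+K_1+5)r$.
4. Over the next $m$ observations, $V>V(\tau''')-r$.

For large $m$, the four stages have probabilities at least constant multiples of $h/r$, $1$, $1$ and $r$, respectively. Stage 2 was treated in (a). For the others, use Donsker's theorem and the Wiener process with drift $-x$. Stage 1 is gambler's ruin. Stage 3, after rescaling by $r$, involves a fixed nonempty open set of paths and a bounded drift. For stage 4, it suffices to rise by one before falling by $r$, and then to vary by less than one for a unit of time.

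By the strong Markov property, $E_r$ has conditional probability at least $c_1h$, given the observations up to $\tau$.

These events are disjoint. On $E_r$, the greatest depth below $V(\tau)$ that the walk attains before reaching $V(\tau)+h$ lies in $[Kr,(K+K_1+2)r]$, which is contained in $[Kr,2Kr)$.

We show that if $\tau$ is calm at scale $r$, then $E_r$ forces $\tau_{i+1}=\infty$. The walk is below $I_{i+1}$ during stages 1 and 2, and above it during stage 4. So only times $t\in(\tau'',\tau''']$ need be considered. Suppose (2) holds on $(0,t]$. We check that $j$ is a $b_r$-cut of $(0,t]$, so that $t$ is not open.

For $\tau'\le u<j<v\le\tau''$, the required inequalities come from $\mathcal C_r$.

Next let $u<\tau'$. Calmness and stage 1 give $V(\tau')-V(u)\le b_r(\tau'-u)$. Since $U(\tau',j]<0$, (2) gives $V(j)-V(\tau')\le\eta$. As $j-\tau'\ge r^2$,
$$V(j)-V(u)-b_r(j-u)\le\eta-\gamma r/4<-\eta .$$
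By (2), $U(u,j]<b_r$.

Finally let $\tau''<v\le t$. Use $U(j,\tau'']>2b_r$, the bound $\tau''-j\ge r^2$, and stage 3 to get
$$V(v)-V(j)-b_r(v-j)\ge\gamma r/4-\eta-\gamma r/8>\eta .$$
By (2), $U(j,v]>b_r$. Thus $j$ is a cut.

Since $\tau$ is open, it is calm at $N/2$ or more scales, and these scales are determined at time $\tau$. So the conditional probability that $\tau_{i+1}=\infty$ is at least $c_1Nh/2$. Therefore
$$P(\tau_M<\infty)\le(1-c_1Nh/2)^{M-1}\le e^{-c_2\delta N}.$$
Sum over the $L+1$ values of $s_0$. Let $m\to\infty$, then $N\to\infty$, then $L\to\infty$. ∎

We shall use the lemma in a more flexible form. Changing $m$ and $x$ extends it to any bounded interval and any level. Reversing the sequence and replacing $T$ by $-T$ preserves poolability and Conditions 1 and 2, and gives a mirror statement. Contiguity transfers both statements, and also (1), to the array.

Hence, for fixed $C,\eta>0$ and $b\ge0$, with probability tending to one, every chain from $t$ to $t'$ in $[-C,C]$ satisfies
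$$\begin{aligned}U\le b\text{ on all its blocks}&\ \Longrightarrow\ V(t')-V(t)\le b(t'-t)+\eta,\\ U\ge-b\text{ on all its blocks}&\ \Longrightarrow\ V(t)-V(t')\le b(t'-t)+\eta .\end{aligned}\tag{3}$$

### Step 3. Locating the boundary

The process $W(t)+D(t)-xt$ almost surely has a unique minimizer $t(x)$ (Kim and Pollard 1990, Lemma 2.6). Also $t(x)\ne0$ almost surely, because $D$ is locally Lipschitz.

Given $\epsilon>0$, we choose constants in turn so that the statements below hold together with probability at least $1-\epsilon$ for large $n$.

First choose $c\ge1$ so that $|t(x)|<c$ with high probability. Then use Condition 4 to choose an integer $C>c$ such that
$$U(u,v]<0\ \text{ if }u<-C,\ |v|\le c;\qquad U(u,v]>0\ \text{ if }|u|\le c,\ v>C. \tag{4}$$

Let $t_n$ be the first minimizer of $V$ on $[-C,C]$, and put $Y=V-V(t_n)$. By Condition 3, we can choose $0<\zeta<1$ such that
$$\mathcal N=\{t\in[-C,C]:Y(t)\le\zeta\}\quad\text{lies in }[\zeta,c]\text{ or in }[-c,-\zeta]. \tag{5}$$

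Choose $0<\delta<\zeta$ such that $V$ varies by at most $\zeta/8$ on subintervals of $[-C,C]$ of length $\delta$. Now put $\rho=\zeta/(16C)$ and $\eta=\rho\delta/4$. Require the maximum in (1) to be at most $\eta$, and require (3) for $b=0$ and $b=\rho$.

The rest of this step is deterministic and applies to every run. Let $A_0\subset A_1\subset\cdots$ be the successive blocks that contain $(t_n-1/m,t_n]$. Write $A_i=(u_i,v_i]$, and let $|A_i|=v_i-u_i$. A block absorbed by $A_i$ on the right has $U\le U(A_i)$. A block absorbed on the left has $U\ge U(A_i)$.

**Inside the window.** We claim that, as long as $A_i\subset[-C,C]$,
$$g_i:=\min\{Y(u_i),Y(v_i)\}\le\zeta/2. \tag{6}$$
Up to and including the first block of length at least $\delta$, one endpoint is within $\delta$ of $t_n$. So $g_i\le\zeta/8$ for these blocks.

Starting from that block, divide the sequence into phases. Suppose a phase starts at $p$ with $Y(v_p)\le Y(u_p)$; the other case is the mirror image. End the phase, and start the next, at the first $q$ with $Y(v_q)>Y(u_q)+\rho\delta/2$.

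For $p\le i<q$, the bound on (1) gives $U(A_i)\le\rho$. The blocks absorbed on the right during the phase therefore form a chain with $U\le\rho$. By (3),
$$Y(v_i)\le g_p+\rho(|A_i|-|A_p|)+\eta,\qquad p\le i\le q .$$
At the end of the phase, $g_q<Y(v_q)-\rho\delta/2$, so
$$g_q\le g_p+\rho(|A_q|-|A_p|).$$
Thus a completed phase leaves no error term, and the number of phases does not matter. Summing over phases gives $g_i\le\zeta/8+2C\rho+\eta\le\zeta/2$, which is (6).

**Leaving the window.** Suppose $A_{i+1}$ is the first block not contained in $[-C,C]$. By symmetry, assume $u_{i+1}<-C$.

Then $Y(v_i)\le3\zeta/4$. Otherwise (6) gives $Y(u_i)\le\zeta/2$. By (4) and (5), the absorbed block has $U<0$. But $V$ rises by more than $\zeta/4$ across $A_i$, so $|A_i|>\delta$ and $U(A_i)>0$. The merger would not be allowed.

From then on, as long as the right endpoint lies in $\mathcal N$, (4) shows that our block has $U<0$. Any block that it absorbs on the right has $U<0$ and, again by (4), ends within $[-C,C]$. These blocks form a low chain. By (3) and induction, the right endpoint always has $Y\le3\zeta/4+\eta$.

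Whether or not the block leaves the window, the final partition therefore has a boundary $z\in[-C,C]$ with $Y(z)\le3\zeta/4+\eta$.

**The final partition.** Let $w$ be the boundary that separates the final blocks with $U\le0$ from those with $U>0$. If $w>z$, the final blocks from $z$ to $w$ form a low chain. The induction just used keeps this chain within $[-C,C]$, and gives $Y(w)\le3\zeta/4+2\eta\le\zeta$. The case $w<z$ is the mirror image.

Hence $w\in\mathcal N$. By (5), the fit at $j_n$ is at most $x/\sqrt m$ if and only if $t_n>0$.

### Step 4. Conclusion

The same equivalence holds for the other members of $\mathcal E_n$.

If $t_n>0$, then (1), (4) and (5) give $U(u,t_n]<0$ for every $u<0$. If $t_n<0$, they give $U(t_n,v]>0$ for every $v\ge0$. Since max-min never exceeds min-max, both formulas are covered.

For the anchored slope, define $\tilde V(t)=tU(0,t]$ for $t>0$, $\tilde V(t)=tU(t,0]$ for $t<0$, and $\tilde V(0)=0$. The Borel–Cantelli lemma gives $\max_{k\le Cm}|R_k|=o_P(\sqrt m)$. By contiguity, $|\tilde V-V|\le\eta$ on the grid in $[-C,C]$, with probability tending to one. Outside that interval $\tilde V>0$, by (4). So all minimizers of $\tilde V$ lie in $\mathcal N$. The left slope at zero of its convex minorant is therefore negative if $t_n>0$ and positive if $t_n<0$.

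By Condition 3, $t_n$ converges in law to the minimizer of $W(t)+D(t)-xt$ on $[-C,C]$. That minimizer equals $t(x)$ when $|t(x)|<c$. Since $\epsilon$ was arbitrary,
$$P(\sqrt m\,e_n^\pm\le x)\to P(t(x)>0).$$
The limit lies between $P(\xi<x)$ and $P(\xi\le x)$. So both $\sqrt m\,e_n^-$ and $\sqrt m\,e_n^+$ converge in law to $\xi$. They are ordered, so their difference tends to zero in probability. ∎

### Proof of Proposition 2.2

Take $\theta=0$. Put $S_i=\sum_{l\le i}\psi(X_l)$ and $\Pi_k=\{S_1,\dots,S_k\ge0\}$. A centred random walk with finite positive variance satisfies
$$P(\Pi_k)\ge\frac{c}{\sqrt k},\qquad P\Big(\min_{i\le k}S_i\ge-y\Big)\le\frac{C(1+y)}{\sqrt k}\quad(y\ge0)$$
for some constants $c,C>0$ (Kozlov 1976; Pemantle and Peres 1995).

Let $L\le p\le k$, where $L$ and $p$ are powers of two. Put $y_p=(2p)^\beta+2\gamma p/\sqrt k$. Apply the Markov property at the first $i\in[p,2p)$ with $S_i\le y_p$. This gives
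$$P\Big(\Pi_{4k},\ \min_{p\le i<2p}S_i\le y_p\Big)\le\frac{C'(1+y_p)}{\sqrt{pk}} .$$
The sum over $p$ is at most $C''(L^{\beta-1/2}+\gamma)/\sqrt k$.

For $i\le k$, the Markov property and the Cauchy–Schwarz inequality give
$$P(\Pi_{4k},\,|R_i|>i^\beta)\le\frac{C}{\sqrt k}\,E\big[1+|S_i|;\ |R_i|>i^\beta\big]\le\frac{C'i^{-3/2}}{\sqrt k}.$$

Choose $L$ large and $\gamma$ small. The exceptional events for all $p$ and all $L\le i\le k$ then have total probability at most $P(\Pi_{4k})/2$. On the rest of $\Pi_{4k}$, we have $T_i>\gamma/\sqrt k$ for $L\le i\le k$.

The events $\{T_i>\gamma/\sqrt k\}$ are increasing in the observations. Harris' (1960) inequality therefore yields
$$P\Big(\min_{i\le k}T_i>\frac{\gamma}{\sqrt k}\Big)\ge\frac{c}{4\sqrt k}\prod_{i<L}P\Big(T_i>\frac{\gamma}{\sqrt k}\Big).$$
The product has a positive limit as $k\to\infty$. The other half of Condition 2 follows in the same way. ∎

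## 5. Remarks

Limit laws are known for isotonic percentiles (Wright 1984) and for isotonic M-estimators with monotone scores (Álvarez and Yohai 2012). In those cases, comparing $T$ with a level reduces exactly to the sign of a sum, and no analogue of Lemma 4.1 is needed. We know of no earlier limit theorem for pooling with a statistic that lacks the Cauchy mean value property.

Existing work on such statistics changes the procedure. Leurgans (1979) uses the anchored slope. Mühlemann and Ziegel (2021) treat functionals such as expected shortfall through a joint loss with an auxiliary functional. Bladt, Henzi, van den Heuvel and Ziegel (2026) study the Kaplan–Meier estimator. They obtain uniform rates for a min-max formula under hazard rate ordering, and they construct a recursively clamped statistic that restores the property. Theorem 2.1 concerns the unmodified algorithm. We have not verified its conditions for censored data.

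Leurgans (1979, Section 5) conjectured that her estimator has the same asymptotic behaviour as the max-min estimator of Robertson and Wright (1975). Example 1 confirms this for normalized weights and errors with finite Fisher information. That comparison is the easy part of the theorem, and it does not use Condition 2. Pooling is more delicate than either formula, as Example 3 shows.

Several devices in the proof are borrowed. The division into local and global conditions follows Leurgans (1979). Locating a minimizer in order to find a slope is Groeneboom's (1985) switching argument. For means, cuts are vertices of the convex minorant; compare the separators of Jordan, Mühlemann and Ziegel (2019). The dyadic estimate in Proposition 2.2 is a standard argument for moving boundaries, as in Pemantle and Peres (1995). Harris' inequality was applied to one-sided random walk events by Peres (1996).

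Our results are pointwise and concern a linear order. They do not cover points inside flat stretches of $\mu$. When $\mu'(s)>0$, they show that the spread among pooling orders is $o_P(n^{-1/3})$, but they do not determine its exact order.
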